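# A short proof of the commutativity bound for linear relaxations of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Roux, Carr and Ravi relax a semidefinite program to a linear one by imposing $v^\top Xv\ge 0$ only on a common eigenbasis of the objective matrix and a combination of the constraint matrices. We derive their main bound from a one-line trace identity, without forming a dual program. The same identity gives their exactness theorem and their eigenvalue bound for max cut. Their assumptions of strict feasibility and disjoint supports turn out to be unnecessary. We also prove their conjecture on the Lovász theta number and answer two of their questions with short examples.

## 1 Introduction

A semidefinite program minimizes a linear function of a symmetric matrix, subject to linear equations and positive semidefiniteness:

$$
\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_j,X\rangle=b_j\ \ \forall j\in[r],\qquad X\succeq0. \tag{SDP}
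$$

Such programs give strong bounds for combinatorial problems [7, 10], but large instances are expensive to solve. Cutting plane methods, going back to Kelley [9], work instead with a finite set $\mathcal S\subseteq\mathbb R^n$ and the linear relaxation

$$
\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_j,X\rangle=b_j\ \ \forall j\in[r],\qquad v^\top Xv\ge0\ \ \forall v\in\mathcal S. \tag{$L_{\mathcal S}$}
$$

De Roux, Carr and Ravi [3] choose $\mathcal S$ from the eigenvectors of the data. If all the data matrices commute, their relaxation is exact. Their main theorem [3, Theorem 3] bounds its value when $C$ commutes with just one combination of the $A_j$ and another combination equals the identity. For max cut, it shows that a linear program certifies the eigenvalue bound of Mohar and Poljak [11].

### 1.1 Guarantees without dual programs

The proofs in [3] construct feasible points of dual programs. We use only the $n$ numbers $v^\top Xv$, $v\in\mathcal S$, regarded as weights on the eigenvalues. The table shows what this removes. Numbers of results in [3] refer to its arXiv version.

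| Result in [3] | Here | Steps no longer needed |
|---|---|---|
| Theorem 2 (exactness) | Theorem 1 | Strict feasibility, conic strong duality, linear strong duality |
| Theorem 3 (main bound) | Theorem 2 | The dual linear program, the construction of a dual point, disjoint supports |
| Theorem 5 (max cut) | Theorem 3 | The main bound, or the explicit dual of the max cut relaxation |
| Theorem 6 (tightness) | Theorem 4 | The comparison of different eigenbases |

The ingredients are classical. The weights are those in the usual proof of Rayleigh's principle. The projection in Theorem 1 is of the kind used in symmetry reduction [6, 12], and van Dam and Sotirov [13] use weights on eigenspaces to solve a semidefinite relaxation of max-$k$-cut.

The closest earlier argument expands a positive semidefinite dual slack matrix into rank-one terms and pairs each term with $X$. It appears in the proof of [3, Theorem 1] and as cut disaggregation in [2] and [4, Observation 2]. It can also be used to prove the main bound, and when multiplied out it yields the same inequality as ours. Our simplification is to apply an *equality* directly to the data matrices, whatever their signs. No slack matrix has to be decomposed, and exactness follows without the existence of an optimal dual solution.

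### 1.2 Overview and outline

(a) Sect. 2 proves the identity, the exactness theorem and the main bound. It relies on no cited result.

(b) Sect. 3 proves the max cut bound and the condition for it to be tight.

(c) Sect. 4 treats three problems left open in [3]. It is not needed for the preceding proofs.

### 1.3 Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\langle M,X\rangle=\operatorname{tr}(XM)$, $[r]=\{1,\dots,r\}$ and $\mathcal A(q)=\sum_j q_jA_j$. The all-ones vector and matrix are $\vec 1$ and $J$, and $\lambda_n(M)$ is the least eigenvalue of $M\in\mathbb S^n$. An *eigenbasis* is an orthonormal basis of $\mathbb R^n$ consisting of eigenvectors. Symmetric matrices have a common eigenbasis exactly when they commute. The optimal value of $L_{\mathcal S}$ is $z_{\mathcal S}$, with $z_{\mathcal S}=+\infty$ if the program is infeasible.

## 2 Linear relaxations from a common eigenbasis

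Fix an orthonormal basis $\mathcal S=\{v_1,\dots,v_n\}$. The *weights* of $X\in\mathbb S^n$ are the numbers $p_i=v_i^\top Xv_i$. The inequalities of $L_{\mathcal S}$ say that the weights are nonnegative.

**Observation 1.** *If $Mv_i=\mu_iv_i$ for all $i\in[n]$, then*

$$
\langle M,X\rangle=\sum_{i=1}^n\mu_ip_i. \tag{1}
$$

*Proof.* Computing the trace in the basis $\mathcal S$ gives $\operatorname{tr}(XM)=\sum_i v_i^\top XMv_i=\sum_i\mu_ip_i$. ∎

### 2.1 Exact relaxations

**Theorem 1.** *Let $\mathcal S$ be a common eigenbasis of $C,A_1,\dots,A_r$. If $X$ is feasible for $L_{\mathcal S}$, then $\bar X=\sum_i p_iv_iv_i^\top$ is feasible for SDP and has the same objective value. Hence the two programs have the same optimal value.*

*Proof.* We have $\bar X\succeq0$ because every $p_i\ge0$. Since $\bar X$ and $X$ have the same weights, (1) shows that they have the same inner products with $C,A_1,\dots,A_r$. The last claim follows because $L_{\mathcal S}$ is a relaxation of SDP. ∎

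Thus one simultaneous diagonalization and one linear program with $r+n$ constraints solve SDP. This is what [3] calls solvability under the oracle $\mathcal O$. The proof also turns any optimal solution of the linear program into one of SDP.

### 2.2 The main bound

**Theorem 2.** *Let $q^1,q^2\in\mathbb R^r$ be such that $\mathcal A(q^1)=I_n$ and $B=\mathcal A(q^2)$ commutes with $C$. Let $\mathcal S$ be any common eigenbasis of $C$ and $B$. Then*

$$
z_{\mathcal S}\ \ge\ x\,b^\top q^2+t\,b^\top q^1
$$

*for all $x,t\in\mathbb R$ such that $C-xB-tI_n\succeq0$.*

*Proof.* Write $Cv_i=c_iv_i$ and $Bv_i=\gamma_iv_i$. The condition on $x$ and $t$ gives $c_i\ge x\gamma_i+t$ for every $i$. Let $X$ be feasible for $L_{\mathcal S}$. Multiplying by $p_i\ge0$, summing over $i$ and using (1), we get

$$
\langle C,X\rangle\ \ge\ x\langle B,X\rangle+t\langle I_n,X\rangle\ =\ x\,b^\top q^2+t\,b^\top q^1,
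$$

where the equality holds because $\langle A_j,X\rangle=b_j$ for all $j$. ∎

Geometrically, the points $(\gamma_i,c_i)$ lie on or above a line, so every weighted average of them does too.

**Remark 1.** The statement in [3] also requires $q^1$ and $q^2$ to have disjoint supports, and it prints the condition as $C-xB+tI_n\succeq0$. The plus sign is a misprint. The dual point $xq^2+tq^1$ built in that proof has slack $C-xB-tI_n$, as above. With the plus sign, the instance $n=r=1$, $C=0$, $A_1=b_1=q^1=t=1$, $q^2=0$ would give $0\ge1$.

## 3 Linear relaxations for max cut

Let $G$ be a simple graph with $n$ vertices, $m$ edges and adjacency matrix $W$. Put $\lambda_n=\lambda_n(W)$, and let $\mathcal S$ be any eigenbasis of $W$. Following [3], we maximize $\langle -W,X\rangle$ over three sets:

- For $z_{SP}$, we require $X_{jj}=1$ and $|X_{jl}|\le1$ for all $j,l$, and $v^\top Xv\ge0$ for all $v\in\mathcal S$.
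- For $z_{GW}$, we require $X_{jj}=1$ for all $j$, and $X\succeq0$.
- For $z_{SD}$, we require $X_{jj}\le1$ for all $j$, and $X=\sum_i\eta_iv_iv_i^\top$ with $\eta\ge0$.

The maximum cut $mc(G)$ is at most $\frac12m+\frac14z_{GW}$ [7]. Moreover,

$$
z_{SD}\le z_{GW}\le z_{SP}. \tag{2}
$$

For the first inequality, raise the diagonal entries of $X$ to $1$. This preserves $X\succeq0$, and it preserves the objective because $W$ has zero diagonal. The second holds because a positive semidefinite matrix with unit diagonal has entries in $[-1,1]$.

### 3.1 The eigenvalue bound

**Theorem 3.** $z_{SP}\le-n\lambda_n$.

*Proof.* The weights of a feasible $X$ are nonnegative and sum to $\operatorname{tr}X=n$. By (1), $\langle W,X\rangle\ge\lambda_n\sum_ip_i=n\lambda_n$. ∎

The linear program can be strictly stronger than this bound. If every vector of $\mathcal S$ is supported in one component of $G$, Theorem 3 applies to each diagonal block of $X$ separately. For the disjoint union of $K_4$ and $C_4$ this holds for every $\mathcal S$, since the components share no eigenvalue. There $z_{SP}\le4+8=12$, whereas $-n\lambda_n=16$.

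### 3.2 Exact solvability

Let $P$ be the orthogonal projector onto the eigenspace of $\lambda_n$. Theorem 6 of [3] assumes that some orthonormal basis of this eigenspace forms the rows of a matrix $A$ whose columns have equal norms. Since $A^\top A=P$, this says that $P$ has constant diagonal.

**Theorem 4.** *If $P$ has constant diagonal, then $z_{SD}=z_{GW}=z_{SP}=-n\lambda_n$.*

*Proof.* The projector $P$ is the sum of $vv^\top$ over those $v\in\mathcal S$ with $Wv=\lambda_nv$. So $Y=nP/\operatorname{tr}P$, which has unit diagonal, is feasible for $z_{SD}$. Its objective value is $-n\lambda_n$. Now apply (2) and Theorem 3. ∎

The matrix $Y$ is the solution used in [13, Sect. 4.1]; see also Alon and Sudakov [1]. The theorem covers distance-regular graphs, because $P$ is a polynomial in $W$ and all powers of $W$ have constant diagonal for such graphs [13, Sect. 4.1].

## 4 Further applications

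We turn to one conjecture and two questions from [3]. We are not aware of earlier answers to them.

### 4.1 Maximum cut

The first question is whether $\frac12m+\frac14z_{SP}$ approximates $mc(G)$ within a factor better than $2$. It does not.

**Proposition 1.** *There are connected graphs $G_k$ such that, for every choice of eigenbases, $(\frac12m+\frac14z_{SP})/mc(G_k)\to2$ as $k\to\infty$.*

*Proof.* Let $H$ consist of $4k$ disjoint copies of $K_k$. Form $G_k$ by adding a vertex $o$ adjacent to all of $H$ and to $\ell=16k^2$ new leaves. Let $X$ be block diagonal, with block $2I-J$ on $H$, block $1$ on $o$, and block $J$ on the leaves. It has unit diagonal and entries in $[-1,1]$.

Let $Wv=\lambda v$ with $v\neq0$. Write $\sigma$ and $\tau$ for the sums of the entries of $v$ on $H$ and on the leaves. Then $\lambda v_o=\sigma+\tau$ and $\lambda\tau=\ell v_o$, so

$$
\sigma=(\lambda^2/\ell-1)\,\tau .
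$$

The graph is the union of $H$ and a star with $20k^2$ edges, so $|\lambda|\le(k-1)+\sqrt{20}\,k<\sqrt{2\ell}$. Therefore $|\sigma|\le|\tau|$, and $v^\top Xv\ge\tau^2-\sigma^2\ge0$. Thus $X$ is feasible for every $\mathcal S$.

Since $\langle -W,X\rangle=2|E(H)|$, we have $\frac12m+\frac14z_{SP}\ge|E(H)|=2k^2(k-1)$. A cut contains at most $k^2/4$ edges of each clique, so $mc(G_k)\le k^3+20k^2$. Finally, the ratio never exceeds $2$, because $z_{SP}\le2m$ and $mc(G_k)\ge m/2$. ∎

### 4.2 Lovász theta number

The relaxation of the theta number [10] studied in [3] is

$$
\vartheta_{\mathcal S}(G)=\max\{\langle J,X\rangle:\ \operatorname{tr}X=1,\ \ X_{jl}=0\ \ \forall jl\in E(G),\ \ v^\top Xv\ge0\ \ \forall v\in\mathcal S\}.
$$

For regular graphs, [3] takes $\mathcal S$ to be a common eigenbasis of $J$ and $W$, and conjectures that $\vartheta_{\mathcal S}$ satisfies Hoffman's ratio bound [8]. By (1), the classical proof of that bound [5, Theorem 1.5] carries over.

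**Proposition 2.** *Let $G$ be $d$-regular with $d\ge1$, and let $\mathcal S$ be a common eigenbasis of $J$ and $W$. Then*

$$
\vartheta_{\mathcal S}(G)\le\frac{-n\lambda_n}{d-\lambda_n}.
$$

*Proof.* The only nonzero eigenvalue of $J$ is $n$, and it is simple, so we may take $v_1=\pm\vec1/\sqrt n$. For feasible $X$, identity (1) gives

$$
\sum_ip_i=1,\qquad\langle J,X\rangle=np_1,\qquad 0=\langle W,X\rangle\ge dp_1+\lambda_n(1-p_1).
$$

As $\lambda_n<0<d$, the last inequality says that $p_1\le-\lambda_n/(d-\lambda_n)$. ∎

The second question in [3] is whether $\vartheta_{\mathcal S}$ satisfies the same sandwich inequalities as the theta number. The lower one holds because $\vartheta_{\mathcal S}$ is a relaxation. The upper one would bound $\vartheta_{\mathcal S}(G)$ by the number of cliques needed to cover the vertices of $G$, and it fails.

**Example 1.** Let $G$ be the disjoint union of $K_3$ and $C_4$, whose vertices are covered by three cliques. Let $a$ be the indicator vector of the $4$-cycle. Let $s$ alternate between $1$ and $-1$ around that cycle and vanish elsewhere. Put

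$$
X=\tfrac18ss^\top+\tfrac1{16}\big(\vec1a^\top+a\vec1^{\,\top}\big).
$$

Then $\operatorname{tr}X=1$ and $X$ vanishes on every edge. Also $\vec1^{\,\top}X\vec1=7/2$, and $v^\top Xv=(s^\top v)^2/8\ge0$ whenever $v\perp\vec1$. Hence $\vartheta_{\mathcal S}(G)\ge7/2>3$ for every eigenbasis $\mathcal S$ of $J$.

## 5 Summary and future work

The inner product of $X$ with a matrix diagonal in the basis $\mathcal S$ depends only on the weights of $X$. This fact gives the exactness theorem, the main bound and the max cut bound of [3], as well as the conjectured ratio bound. Proposition 1 and Example 1 show the limits of a single eigenbasis. It remains to determine whether a constant number of eigenbases, computed from the graph without solving a semidefinite program, can give a factor below $2$ for max cut.
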